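# Fractional moment-preserving initialization of convolutional networks: an exact formula and a phase transition at s = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fully connected Gaussian network of width $d$, the weight variance $\bar\sigma_a^2(s,d)$ that preserves the $s$-th moment of the layer outputs is known in closed form, because successive norm ratios are independent. Weight sharing destroys this independence. We study ReLU and Leaky ReLU convolutional networks with $d$ channels, $m$ filter taps and circular padding. For each $s\in(1/2,2)$ and every sufficiently large finite $d$, the critical variance is exactly $\bar\sigma_a^2(s,d)/m$. This choice preserves the $s$-th moment within a factor $1+O(1/d)$, for every input and at every depth. For $s<1/2$ the same choice makes the moment grow exponentially, and the critical variance is smaller by a relative amount of exact order $d^{-3}$. The threshold $1/2$ does not depend on the image size, the filter or the slope of the activation. For Leaky ReLU, a transition occurs for every number of channels. When the formula is exact and noise is added, the outputs converge in law to a distribution whose moments are finite precisely below order $s$.

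## 1 Introduction

Kaiming initialization (He et al., 2015) keeps the second moment of the layer outputs constant. At finite width this moment is carried by rare draws of the weights, and a typical deep network shrinks its input. Gürbüzbalaban and Hu (2021) therefore proposed preserving a moment of order $s<2$, and computed the required variance $\bar\sigma_a^2(s,d)$ for fully connected networks. Their calculation follows Cohen and Newman (1984): by rotation invariance, the output norm is a product of independent factors.

For convolutional layers, their Appendix N suggests the same formula with the fan-in $md$ in place of the width. This is correct for $s=2$. However, a convolution is not rotation invariant. The law of the factor by which it changes the norm depends on the spatial structure of its input, and that structure evolves randomly and nonlinearly with depth. Which variance, then, preserves a fractional moment in a convolutional network, and is it still given by an exact formula?

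**Contributions.** We show that the answer depends on whether $s$ exceeds $1/2$ (Theorem 1). Above this threshold the critical variance is exactly $\bar\sigma_a^2(s,d)/m$ once $d$ is large enough. Below it the identity fails, but only at relative order $d^{-3}$. In both regimes the fan-in rule supplies, to leading order, just a fraction $1/m$ of the necessary correction to Kaiming's variance (Corollary 2).

The transition has a geometric meaning. The outputs that carry the $s$-th moment become spatially constant if $s>1/2$, and do not if $s<1/2$ (Corollary 4). For Leaky ReLU, both phases exist even with one channel (Theorem 5). Finally, we identify the tail index under additive noise (Theorem 7).

**Related literature.** For fully connected networks, the logarithm of the output norm is studied by Sussillo and Abbott (2014), Hanin and Nica (2020) and Kogler et al. (2026). Caesar (2026) computes the first finite-width correction to the edge of chaos, also in the fully connected case.

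For convolutional networks, Xiao et al. (2018) analyze infinitely many channels, a limit in which all moments have the same critical variance. We use their Fourier description of the covariance. Aitchison (2020) studies finite-channel fluctuations of the kernel. Haider et al. (2023) show that the output energy of one random linear convolution fluctuates most on constant signals. Matveev et al. (2026) give numerical evidence that the ratio of depth to channels controls fluctuations of the tangent kernel. We know of no earlier exact growth rate for a fractional moment of a nonlinear convolutional network with finitely many channels.

Several ideas in the proofs come from elsewhere. The loss of stability of an invariant subspace under multiplicative noise is known as a blowout bifurcation (Ott and Sommerer, 1994; Aumaître et al., 2007). Here it is caused by the difference between the Lyapunov exponents of real and complex Gaussian matrices (Cohen and Newman, 1984; Forrester, 2013). We use logarithmic test functions as in stochastic persistence theory (Benaïm, 2018), and remove fast variables with perturbed test functions (Papanicolaou et al., 1977).

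**Notation.** We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}$ for a uniform average over pixels. Unless stated otherwise, the positive constants $c,C,d_0$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $a$, $s$, the pixel grid and the filter window. All proofs are in the appendices.

## 2 Preliminaries and Setting

**Convolutional networks.** The pixels form a finite abelian group $G$ of order $n$, for example $\mathbb Z_{32}\times\mathbb Z_{32}$. The filter window is a set $S\subset G$ with $m$ elements. A feature map is a function $x:G\to\mathbb R^d$, with norm $\|x\|^2=\operatorname{avg}_g|x(g)|^2$. The layers are

$$x^{(k+1)}(g)=\phi_a\Big(\sum_{t\in S}W^{(k+1)}_t\,x^{(k)}(g+t)\Big),\qquad x^{(0)}=x,$$

where $\phi_a(z)=\max(z,az)$ acts componentwise and $a\in[0,1)$. We assume:

- **(A1)** The entries of the $d\times d$ matrices $W_t^{(k)}$ are independent $\mathcal N(0,\sigma^2)$ variables.
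- **(A2)** $S$ contains $0$ and generates $G$, and $G$ has an element of order at least three.

We call $x$ *flat* if it is constant on $G$, and *generic* if $x(g+2h)\ne x(g)$ for some $g,h$. The non-generic inputs form a proper subspace.

**The critical variance.** Let $I_a(s,d)=\mathbb E|\phi_a(z)|^s$ for a standard Gaussian vector $z\in\mathbb R^d$. The fully connected critical value is $\bar\sigma_a(s,d)=I_a(s,d)^{-1/s}$. We define the *channel rule* by

$$\sigma_{\rm ch}^2(s)=\frac{\bar\sigma_a^2(s,d)}{m}.$$

For ReLU, the formula of Gürbüzbalaban and Hu (2021) gives

$$\sigma_{\rm ch}^2(s)=\frac1{2m}\Big(2^{-d}\sum_{j=1}^d\binom dj\frac{\Gamma((j+s)/2)}{\Gamma(j/2)}\Big)^{-2/s}.$$

By homogeneity, for $x\ne0$ we can write

$$\mathbb E\|x^{(k)}\|^s=\|x\|^s\,\big(\sigma/\sigma_{\rm ch}(s)\big)^{sk}\,Z_k(x),\tag{2.1}$$

where $Z_k$ does not depend on $\sigma$. The sequence $\sup_xZ_k(x)$ is submultiplicative, so we may define

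$$\gamma(s)=\lim_{k\to\infty}\frac1k\log\sup_xZ_k(x),\qquad \sigma_*(s)=\sigma_{\rm ch}(s)\,e^{-\gamma(s)/s}.$$

Then $\sigma_*^2(s)$ is the *critical variance*: the largest $s$-th moment over unit inputs decays exponentially below it and grows exponentially above it. For $s=2$ one has $Z_k\equiv1$, so we consider $s\in(0,2)$.

## 3 ReLU and Leaky ReLU Activations with Many Channels

Our main result shows that the channel rule is exact above $s=1/2$ and quantifies its error below.

**Theorem 1 (Explicit critical variance and the threshold $1/2$).** Assume (A1)–(A2), and let $a\in[0,1)$ and $s\in(0,2)$. For all $d\ge d_0$ and $x\ne0$, the following hold.

(i) $Z_k(x)$ is nondecreasing in $k$, and $1\le Z_k(x)\le2e^{Ck/d^3}$.

(ii) If $s>1/2$, then $\sigma_*(s)=\sigma_{\rm ch}(s)$. With $\sigma=\sigma_{\rm ch}(s)$,
$$\|x\|^s\le\mathbb E\|x^{(k)}\|^s\le\Big(1+\frac Cd\Big)\|x\|^s\qquad\text{for every }k.$$

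(iii) If $s<1/2$ and $x$ is generic, then $\liminf_k\frac1k\log Z_k(x)\ge c\,d^{-3}$. Consequently
$$\frac c{d^3}\le\log\frac{\sigma_{\rm ch}(s)}{\sigma_*(s)}\le\frac C{d^3}.$$

The order $1/d$ in (ii) is attained after one layer by any input bounded away from the flat ones (Lemma 9). To compare with the fan-in rule, put

$$b=\frac{2(1+a^4)}{(1+a^2)^2}.$$

**Corollary 2 (Critical variance when $d$ is large).** For every $s\in(0,2)$,
$$\sigma_*^2(s)=\frac{2}{(1+a^2)md}\Big(1+\frac{(2-s)(3b-1)}{4d}+O(d^{-3/2})\Big).$$
Under the fan-in rule $\sigma=\bar\sigma_a(s,md)$, the $s$-th moment decays for every nonzero input, at the exponential rate
$$\frac{s(2-s)(3b-1)}{8d}\Big(1-\frac1m\Big)+O(d^{-3/2}).$$

With $3\times3$ filters, the correction to Kaiming's variance should thus be about nine times the one given by the fan-in rule.

**Remark 3 (Where $1/2$ comes from).** Here is the informal picture behind the proof. Flat feature maps stay flat, and on them the network is fully connected with width $d$ and variance $m\sigma^2$. On any other map, averaging over pixels reduces the fluctuations of the norm, which increases moments of order $s<2$. The issue is whether these gains are summable over the layers.

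Near a flat map, the constant Fourier mode is multiplied by real Gaussian matrices and a non-real mode by complex ones. Complex products lose less on the logarithmic scale, so the log-energy of such a mode gains about $b/(2d)$ per layer on the constant mode. Weighting the networks by $\|x^{(k)}\|^s$ favors the constant mode by about $bs/d$ per layer. The net drift is $\frac bd(\frac12-s)$.

To state this geometric conclusion precisely, let $\rho(x)=\|x-\operatorname{avg}x\|^2$ and

$$\bar\rho_k=\frac{\mathbb E\big[\|x^{(k)}\|^{s}\,\rho(x^{(k)}/\|x^{(k)}\|)\big]}{\mathbb E\|x^{(k)}\|^s},$$

where zero outputs contribute zero. This is the fraction of the energy that is not spatially constant, among the outputs that carry the $s$-th moment.

**Corollary 4 (Shape of the dominant outputs).** Let $d\ge d_0$. If $s>1/2$, then $\sum_{k\ge0}\bar\rho_k\le C$. If $s<1/2$ and $x$ is generic, then $\frac1k\sum_{i<k}\bar\rho_i\asymp d^{-2}$ for all sufficiently large $k$.

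## 4 Arbitrary Number of Channels and Additive Noise

Many channels are needed to locate the threshold, but the two phases exist without that assumption.

**Theorem 5 (Two phases for every $d$).** Assume (A1)–(A2) and fix $d\ge1$.

(i) If $a\in[0,1)$, there is $s_1<2$ such that $1\le\inf_{k,x}Z_k(x)\le\sup_{k,x}Z_k(x)<\infty$ for each $s\in(s_1,2)$. Hence $\sigma_*(s)=\sigma_{\rm ch}(s)$ on this interval.

(ii) If $a\in(0,1)$, there is $s_0>0$ such that $Z_k(x)$ grows exponentially for each $s\in(0,s_0)$ and each generic $x$. Hence $\sigma_*(s)<\sigma_{\rm ch}(s)$ on this interval.

Since $\sigma_{\rm ch}$ is real analytic in $s$, the function $\sigma_*$ is not, for any $d$ and any $a\in(0,1)$. By Theorem 1(iii), the same is true for ReLU when $d$ is large. In contrast, moment exponents are analytic for fully connected Gaussian networks, and for strongly irreducible proximal products of random matrices (Guivarc'h and Le Page, 2016).

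**Remark 6 (Linear activation).** Exactness is a nonlinear effect. For $a=1$, one has $\sigma_*(s)<\sigma_{\rm ch}(s)$ for all $s\in(0,2)$ and all $d$; see Appendix E.

For linear fully connected networks with additive noise, Gürbüzbalaban and Hu (2021) show that the limiting moments above order $s$ are infinite, in line with Kesten (1973). We obtain a two-sided statement for nonlinear convolutional networks.

**Theorem 7 (Tail index under additive noise).** Suppose that either $s\in(1/2,2)$ and $d$ is sufficiently large, or $d$ is arbitrary and $s\in(s_1,2)$. Take $\sigma=\sigma_{\rm ch}(s)$, and add independent centered Gaussian noise of a fixed positive variance to every post-activation. Then the outputs converge in total variation to a law that does not depend on the input. Its moment of order $t>0$ is finite if and only if $t<s$.

## 5 Conclusion

In a convolutional network, the finite-width correction to the critical variance is governed by the number of channels. With enough channels, the resulting formula is exact for moments of order above $1/2$ and fails at relative order $d^{-3}$ below.

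Our results concern the forward pass with circular padding and stride one, and we report no training experiments. The constant $d_0$ is not explicit and may grow with the image size. At $s=1/2$, we prove only that the relative error of the channel rule is $O(d^{-3})$.

## A Notation and the One-Layer Operator

Put $p=s/2$ and $\varphi=\sqrt{2/(1+a^2)}\,\phi_a$. This function is $\sqrt2$-Lipschitz. For a standard Gaussian $z$, we have $\mathbb E\varphi(z)^2=\mathbb E\varphi'(z)^2=1$, $\mathbb E\varphi'(z)^4=b$ and $\mathbb E\varphi(z)^4=3b$. The second-order Taylor polynomial of $t^p$ at $1$ has error $O(|t-1|^3)$ on $[0,\infty)$. Hence

$$\lambda_d:=\mathbb E\Big(\frac1d\sum_{i=1}^d\varphi(z_i)^2\Big)^p=1-\frac{p(1-p)(3b-1)}{2d}+O(d^{-3/2}).\tag{A.1}$$

**One layer.** Let $\|x\|=1$, and define the patches $v_g=m^{-1/2}(x(g+t))_{t\in S}$. Let $y,y_1,\dots,y_d$ be independent centered Gaussian functions on $G$ with $\mathbb E\,y(g)y(h)=v_g\cdot v_h$. Set

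$$x'=d^{-1/2}\big(\varphi(y_1),\dots,\varphi(y_d)\big),\qquad A=\|x'\|^2,\qquad x^+=x'/\|x'\|.$$

Then $\mathbb EA=1$. For $\sigma=\sigma_{\rm ch}(s)$, the output of one layer has the law of $\lambda_d^{-1/s}x'$. For functions on the unit sphere, define the positive operator

$$\mathcal Lf(x)=\lambda_d^{-1}\,\mathbb E[A^pf(x^+)],\qquad V=\mathcal L1-1.$$

Integrands are taken to be zero when $A=0$. By homogeneity,

$$Z_k=\mathcal L^k1,\qquad Z_{k+1}=Z_k+\mathcal L^kV,\qquad \bar\rho_k=\mathcal L^k\rho/Z_k.\tag{A.2}$$

**Fourier modes.** For characters $\chi,\psi$ of $G$, let

$$\hat x(\chi)=\operatorname{avg}_gx(g)\overline{\chi(g)},\qquad K_{\chi\psi}=\hat x(\chi)\cdot\overline{\hat x(\psi)},\qquad e_\chi=K_{\chi\chi}=e_{\bar\chi}.$$

With $\nu(\chi)=\frac1m\sum_{t\in S}\chi(t)$, we have

$$\mathbb E\,\hat y(\chi)\overline{\hat y(\psi)}=\nu(\chi\bar\psi)K_{\chi\psi},\qquad \beta:=\max_{\chi\ne1}|\nu(\chi)|<1.\tag{A.3}$$

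The strict inequality follows from (A2).

For $j=1,2$, let $\mathcal X_j=\{\chi:\chi^j\ne1\}$, let $\Pi_j$ be the projection onto these modes, and put

$$\rho_j(x)=\|\Pi_jx\|^2=\tfrac12\operatorname{avg}_{g,h}|x(g+jh)-x(g)|^2.\tag{A.4}$$

Thus $\rho_1=\rho$, and $x$ is generic exactly when $\rho_2(x)>0$. When $\rho_j(x)>0$, set $B_j=\rho_j(x')/\rho_j(x)$.

**Concentration.** By (A.4), $\|\Pi_j\varphi(y)\|^2\le2\|\Pi_jy\|^2$, and by (A.3), $\mathbb E\|\Pi_jy\|^2=\rho_j(x)$. So $A$ and $B_j$ are averages of $d$ i.i.d. terms whose moments of every order are bounded uniformly in $x$. Their fluctuations are therefore $O(d^{-1/2})$ in every $L^N$.

The chord slopes of $\phi_a$ over $[u,v]$ and $[-v,-u]$ lie in $[a,1]$ and sum to $1+a$. The squares of the corresponding slopes of $\varphi$ thus have a sum in $[1,2]$. Using (A.4) and the symmetry $y\mapsto-y$, we get $\frac12\le\mathbb EB_j\le1$. Consequently

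$$\mathcal E=\{A,B_1,B_2\in[\tfrac14,2]\}\quad\text{satisfies}\quad\mathbb P(\mathcal E^c)=O_N(d^{-N})\text{ for every }N.\tag{A.5}$$

Any undefined $B_j$ is omitted from $\mathcal E$.

For large $d$, define the Markov kernel

$$\mathcal Qf(x)=\frac{\mathbb E[A^pf(x^+);\mathcal E]}{\mathbb E[A^p;\mathcal E]},$$

and write $\mathbb E_{\mathcal Q}$ for the associated expectation. By (A.5), there is a function $V'$ with $V-Cd^{-5}\le V'\le V$ such that

$$\mathcal Lf=(1+V')\,\mathcal Qf+\lambda_d^{-1}\mathbb E[A^pf(x^+);\mathcal E^c].\tag{A.6}$$

## B Supporting Lemmas

Let $\|x\|=1$, $\tau_g=|v_g|$ and $\omega_g=\tau_g^2/n$, so that $\sum_g\omega_g=1$ and $\tau_g\le\sqrt n$. Let $\theta_{gh}$ be the angle between $v_g$ and $v_h$. Terms of zero weight are omitted from all sums.

**Lemma 8 (Angles between patches).** $\ \Theta:=\sum_{g,h}\omega_g\omega_h(1-\cos\theta_{gh})\asymp\rho(x)$.

*Proof.* For the upper bound,

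$$\Theta=\operatorname{avg}_{g,h}\tau_g\tau_h(\tau_g\tau_h-v_g\cdot v_h)\le\tfrac n2\operatorname{avg}_{g,h}|v_g-v_h|^2=n\rho.$$

For the lower bound, choose $h$ with $\omega_h\ge1/n$ and write $v_h/\tau_h=f=(f_t)_{t\in S}$. Then $\operatorname{avg}_g|v_g-\tau_gf|^2\le2n\Theta=:\epsilon^2$. Hence

$$\|m^{-1/2}x(\cdot+t)-\tau f_t\|\le\epsilon\qquad(t\in S).$$

All translates of $x$ have the same spatial average, and $\operatorname{avg}\tau\ge n^{-1/2}$. Therefore $|f_t-f_0|\le2\sqrt n\,\epsilon$, and $\|x(\cdot+t)-x\|\le C\epsilon$ for $t\in S$. Since $S$ generates $G$, this extends to all $t\in G$ with a larger constant. Now apply (A.4). ∎

**Lemma 9 (Gain over the channel rule).** For all $d\ge1$,
$$c\rho/d\le V\le C\rho/d+Cd^{-5}\rho^p.$$

*Proof.* Let $R(z)=d^{-1/2}|\varphi(z)|$ on $\mathbb R^d$, and put $R_g=R(z_g)$ with $z_g=(y_i(g)/\tau_g)_{i\le d}$. The $z_g$ are standard Gaussian vectors with cross-covariances $\cos\theta_{gh}\,I$. Thus $A=\sum\omega_gR_g^2$ and $\mathbb ER_g^{2p}=\lambda_d$. With $t_g=R_g^2/A$, we have $\sum\omega_gt_g=1$, and so

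$$\lambda_dV=\mathbb E\Big[A^p\sum_g\omega_g\big(1+p(t_g-1)-t_g^p\big)\Big].$$

On $[0,\infty)$ we have $1+p(t-1)-t^p\asymp(\sqrt t-1)^2$. Put $\bar R=\sum\omega_gR_g\in[0,\sqrt A]$ and

$$D=A-\bar R^2=\tfrac12\sum_{g,h}\omega_g\omega_h(R_g-R_h)^2.$$

The sum $\sum\omega_g(R_g-\sqrt A)^2=2\sqrt A(\sqrt A-\bar R)$ lies between $D$ and $2D$. Therefore

$$V\asymp\mathbb E[A^{p-1}D].\tag{B.1}$$

Let $R^{[l]}$ be the Hermite component of $R$ of degree $l$. Then

$$\tfrac12\mathbb E(R_g-R_h)^2=\sum_{l\ge1}(1-\cos^l\theta_{gh})\|R^{[l]}\|_{L^2}^2.$$

The first term is $(1-\cos\theta_{gh})|\mathbb E\nabla R|^2$. Since $1-u^l\le l(1-u)$ on $[-1,1]$, the sum is at most $(1-\cos\theta_{gh})\mathbb E|\nabla R|^2$, and $|\nabla R|^2\le2/d$.

By symmetry, $d\,|\mathbb E\nabla R|^2=(\mathbb E\sum_i\partial_iR)^2$, where $\partial_iR=\varphi(z_i)\varphi'(z_i)/(dR)$. Pairing $z_i$ with $-z_i$ and using $a<1$ shows that $\mathbb E\partial_iR>0$ for every $d$. As $d\to\infty$, the sum $\sum_i\partial_iR$ is bounded by $\sqrt2$ and converges almost surely to $\mathbb E\varphi(z)\varphi'(z)>0$. Thus $|\mathbb E\nabla R|^2\ge c/d$, and Lemma 8 gives

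$$\mathbb ED\asymp\rho/d.$$

Moreover, $(R_g-R_h)^2\le\frac2d|z_g-z_h|^2$ gives $\|D\|_{L^2}\le C\rho$.

Since $D\le A$, Hölder's inequality yields

$$\mathbb E[A^{p-1}D]\le4\,\mathbb ED+(\mathbb ED)^p\,\mathbb P(\mathcal E^c)^{1-p}.$$

With (B.1), this proves the upper bound. For the lower bound, note that

$$\mathbb E[A^{1-p}D]\le2\,\mathbb ED+\|D\|_{L^2}\|A^{1-p}1_{\mathcal E^c}\|_{L^2}\le C\rho/d,$$

and use $(\mathbb ED)^2\le\mathbb E[A^{p-1}D]\,\mathbb E[A^{1-p}D]$. ∎

**Lemma 10 (Flattening by the activation).** For all $d\ge1$, we have $\mathbb EB_1\le1-c\sqrt\rho$ when $\rho>0$, and
$$\mathcal L\rho\le\rho+C\rho/d-c\rho^{3/2}+Cd^{-5}\rho^p.$$

*Proof.* The arc-cosine formula (Cho and Saul, 2009) gives

$$\mathbb E\,\varphi(y(g))\varphi(y(h))=v_g\cdot v_h+\frac{(1-a)^2}{\pi(1+a^2)}\,\tau_g\tau_h(\sin\theta_{gh}-\theta_{gh}\cos\theta_{gh}).$$

Averaged over $g,h$, the left side is $1-\mathbb E\rho(x')$ and the first term on the right is $1-\rho$. We have $\sin\theta-\theta\cos\theta\ge c(1-\cos\theta)^{3/2}$ on $[0,\pi]$, and $\tau_g\tau_h\ge\tau_g^2\tau_h^2/n$. Jensen's inequality and Lemma 8 now give $\mathbb E\rho(x')\le\rho-c\rho^{3/2}$. This is the first claim.

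Next, $\mathcal L\rho=\lambda_d^{-1}\mathbb E[A^{p-1}\rho B_1]$. Since $\rho B_1\le A$, the integrand is at most $(\rho B_1)^p$, so $\mathcal E^c$ contributes $O(d^{-5}\rho^p)$. On $\mathcal E$, use

$$A^{p-1}\le1+(p-1)(A-1)+C(A-1)^2,$$

with $C$ so large that the right side is nonnegative everywhere. The quantities $\mathbb E[B_1(A-1)]$, $\mathbb E[B_1(A-1)^2]$ and $\lambda_d^{-1}-1$ are all $O(1/d)$. The second claim follows. ∎

The last lemma describes one layer near the flat maps. Fix $j\in\{1,2\}$ and suppose that $\rho_j(x)>0$. Put $\alpha_1=1$ and $\alpha_\chi=\sqrt{\rho_j(x)}$ for $\chi\in\mathcal X_j$. Consider the matrix

$$\tilde K_{\chi\psi}=\frac{K_{\chi\psi}}{\alpha_\chi\alpha_\psi},\qquad\chi,\psi\in\mathcal X_j\cup\{1\},$$

and let $\Delta_j(x)\le2$ be the Frobenius norm of its off-diagonal part.

An *energy* is a quadratic form $\ell=\sum_{\chi\in\mathcal X_j}w_\chi e_\chi$ with fixed weights $w_\chi=w_{\bar\chi}>0$. For energies $\ell,\ell'$, define

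$$\zeta_\ell=\log\frac{\ell(x^+)}{\ell(x)},\qquad \Omega(\ell,\ell')=\frac{\sum_\chi w_\chi w'_\chi e_\chi(x)^2}{\ell(x)\ell'(x)}\in[0,1].$$

**Lemma 11 (Local drift and variance).** For large $d$, the variable $\zeta_\ell$ is uniformly bounded on $\mathcal E$, and

$$\begin{aligned}
\mathbb E_{\mathcal Q}\zeta_\ell&=\tfrac bd\big(1-s-\Omega(\ell,\ell)\big)+O\big(\sqrt\rho+\Delta_j/d+d^{-3/2}\big),\\
\mathbb E_{\mathcal Q}\zeta_\ell\zeta_{\ell'}&=\tfrac{2b}d\big(1+\Omega(\ell,\ell')\big)+O\big(\rho+\Delta_j/d+d^{-3/2}\big),\\
\mathbb E_{\mathcal Q}|\zeta_\ell|^3&=O\big(\rho^{3/2}+d^{-3/2}\big),\\
\mathcal Q\Delta_j&\le\beta\Delta_j+O\big(\sqrt\rho+d^{-1/2}\big).
\end{aligned}$$

The constants may depend on the weights.

*Proof.* Put $B=\ell(x')/\ell(x)$ and $B'=\ell'(x')/\ell'(x)$, so that $\zeta_\ell=\log(B/A)$. On $\mathcal E$, the variables $A,B,B'$ lie in a fixed compact subset of $(0,\infty)$. All quantities in the lemma are therefore bounded, and we may assume that $\rho$ is below a small constant.

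*Step 1: removing sign changes.* Let $z=\hat y(1)$, which has variance $1-\rho$, and let $\eta=\Pi_jy/\sqrt{\rho_j}$. Outside the event

$$\mathcal S=\{|z|\le\max_g|y(g)-z|\},$$

we have $\varphi(y)=\varphi'(z)y$.

The Gaussian vector $Y=(\Pi_1y/\sqrt\rho,\eta)$ has bounded covariance. Write $Y=uz+Y^\perp$, with $u$ deterministic and bounded and $Y^\perp$ independent of $z$. On $\mathcal S$ we have $|z|\le C\sqrt\rho\,(|z|+|Y^\perp|)$, and hence $|z|\le C\sqrt\rho\,|Y^\perp|$. Integrating first over $z$ gives

$$\mathbb E\big[(1+\|y\|+\|\eta\|)^4;\mathcal S\big]\le C\sqrt\rho.\tag{B.2}$$

Each of $A$, $B$, $B'$ and $K_{\chi\psi}(x')/(\alpha_\chi\alpha_\psi)$ is an average over channels of terms that are $O(\|y\|^2+\|\eta\|^2)$. This bound also holds with $\varphi'(z)y$ in place of $\varphi(y)$. By (B.2), the replacement changes the means and covariances of these terms by $O(\sqrt\rho)$.

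*Step 2: means and covariances.* By symmetry, $\varphi'(z)^2$ is independent of all even functions of $y$. Also $\|y\|^2-z^2$ is $O(\rho)$ in every $L^N$. Wick's formula gives

$$\operatorname{Cov}\big(|\hat y(\chi)|^2,|\hat y(\psi)|^2\big)=\big|\mathbb E\hat y(\chi)\overline{\hat y(\psi)}\big|^2+\big|\mathbb E\hat y(\chi)\overline{\hat y(\bar\psi)}\big|^2.$$

Using (A.3) and bounding off-diagonal terms by $\Delta_j$, we obtain $\mathbb EB=1+O(\sqrt\rho)$. Up to errors $O(\sqrt\rho+\Delta_j)$, we also obtain

$$d\operatorname{Var}A=3b-1,\qquad d\operatorname{Cov}(A,B)=b-1,\qquad d\operatorname{Cov}(B,B')=b-1+2b\,\Omega(\ell,\ell').$$

The third absolute moments of $A-1$, $B-1$ and $B'-1$ are $O(\rho^{3/2}+d^{-3/2})$.

*Step 3: expansion.* On $\mathcal E$, up to cubic errors,

$$A^p\zeta_\ell=(B-A)-\tfrac12(B-1)^2+\tfrac12(A-1)^2+p(A-1)(B-A),$$
$$A^p\zeta_\ell\zeta_{\ell'}=(B-A)(B'-A).$$

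Take expectations, use (A.5), and divide by $\mathbb E[A^p;\mathcal E]=1+O(1/d)$. This gives the first two estimates; in the second we use $\sqrt\rho/d\le\rho+d^{-2}$. The third follows from $|\zeta_\ell|\le C|B-A|$ on $\mathcal E$.

Finally, $K_{\chi\psi}(x')/(\alpha_\chi\alpha_\psi)$ has mean $\nu(\chi\bar\psi)\tilde K_{\chi\psi}(x)+O(\sqrt\rho)$ and standard deviation $O(d^{-1/2})$. For $\chi\ne\psi$, dividing it by $B_j$ or $\sqrt{AB_j}$ gives $\tilde K_{\chi\psi}(x^+)$. Hence

$$\mathbb E_{\mathcal Q}\big|\tilde K_{\chi\psi}(x^+)-\nu(\chi\bar\psi)\tilde K_{\chi\psi}(x)\big|=O(\sqrt\rho+d^{-1/2}),$$

and the fourth estimate follows. ∎

## C Proof of Theorem 1

Write $r=d^2\rho$.

**Part (i).** Monotonicity and $Z_k\ge1$ follow from (A.2) and $V\ge0$. By Lemmas 9 and 10, the function $f_0=1+\rho$ satisfies

$$d^3(\mathcal Lf_0-f_0)\le C_0r-2c_0r^{3/2}+Cd^{-2}\rho^p\tag{C.1}$$

for some $c_0,C_0>0$. The right side is bounded above, so $\mathcal Lf_0\le(1+Cd^{-3})f_0$. Thus $Z_k\le\mathcal L^kf_0\le2e^{Ck/d^3}$.

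**Part (ii).** We add a bounded correction to $f_0$ so that the resulting function $f$ satisfies $\mathcal Lf\le f$.

*Step 1: a function that contracts near the flat maps.* Let $q=(s-\frac12)/4$, so that $0<q<\min(p,\frac12)$. For a small $\delta\in(0,1)$, define

$$\ell_\chi=\tfrac12(e_\chi+e_{\bar\chi})+\delta\rho\quad(\chi\ne1),\qquad F=\sum_{\chi\ne1}\ell_\chi^{\,q},\qquad\mu_\chi=\ell_\chi^{\,q}/F.$$

Then $\rho^q\le F\le2n\rho^q$. If $e_\chi\ge\sqrt\delta\,\rho$, then

$$\Omega(\ell_\chi,\ell_\chi)\ge\tfrac12(e_\chi/\ell_\chi)^2\ge\tfrac12(1+\sqrt\delta)^{-2}.$$

The remaining characters have total $\mu$-weight at most $n(2\sqrt\delta)^q$. We can therefore fix $\delta$ so that $\sum_\chi\mu_\chi\Omega(\ell_\chi,\ell_\chi)\ge\frac12-q$ for every non-flat $x$.

Put $\xi=F(x^+)/F(x)-1=\sum_\chi\mu_\chi(e^{q\zeta_{\ell_\chi}}-1)$ and $\Delta=\Delta_1$. Expand the exponentials and apply Lemma 11 with $j=1$. The coefficient of $bq/d$ in $\mathbb E_{\mathcal Q}\xi$ is

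$$\sum_\chi\mu_\chi\Big(1-s-\Omega(\ell_\chi,\ell_\chi)+q\big(1+\Omega(\ell_\chi,\ell_\chi)\big)\Big)\le\tfrac12-s+3q=-q.$$

Using $\Omega\ge0$ for the second moment, we obtain

$$\begin{aligned}
\mathbb E_{\mathcal Q}\xi&\le-bq^2/d+C(\sqrt\rho+\Delta/d+d^{-3/2}),\\
\mathbb E_{\mathcal Q}\xi^2&\ge2bq^2/d-C(\rho+\Delta/d+d^{-3/2}),\\
\mathbb E_{\mathcal Q}|\xi|^3&\le C(\rho^{3/2}+d^{-3/2}).
\end{aligned}$$

*Step 2: compensating for $\Delta$.* For a constant $L\ge1$ and $d\ge2L$, set

$$\tilde F=d^{2q}F\,(1+L\Delta/d),\qquad\tilde\xi=\tilde F(x^+)/\tilde F(x)-1,$$

with $\tilde F=0$ on flat maps. Then $r^q\le\tilde F\le4nr^q$, and on $\mathcal E$,

$$\tilde\xi=\xi+\tfrac Ld\big(\Delta(x^+)-\Delta(x)\big)+O\big(L|\xi|/d+L^2/d^2\big).$$

By Step 1 and the last estimate of Lemma 11, there are $c_1,C_1>0$ with the following property. For any fixed $L$ and $M$, and all sufficiently large $d$,

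$$d\,\mathbb E_{\mathcal Q}\tilde\xi\le-c_1+C_1\sqrt r+\big(C_1-(1-\beta)L\big)\Delta\qquad(r>0),\tag{C.2}$$

$$d\,\mathbb E_{\mathcal Q}\tilde\xi^2\ge c_1-C_1\Delta,\qquad d\,\mathbb E_{\mathcal Q}|\tilde\xi|^3=O_{L,M}(d^{-1/2})\qquad(0<r\le M).\tag{C.3}$$

The constants $c_1$ and $C_1$ do not depend on $L$ or $M$.

*Step 3: the intermediate range.* The drift in (C.2) is useful for small $r$, and that in (C.1) for large $r$. In between, we use the variance in (C.3) through a concave function of $\tilde F$. Choose constants in the following order.

1. Take $M_0\ge1$ with $C_0r\le c_0r^{3/2}$ for $r\ge M_0$, and put $M=(8n)^{1/q}M_0$.
2. Writing $T=4nNM_0^q$, take $N\ge1$ so large that $2C_1Te^{-T}\le c_0/2$ and
$$\tfrac12c_1Nr^q\ge C_1\sqrt r+C_0r+r^q\qquad(0\le r\le M).\tag{C.4}$$
3. Take $L\geq 1$ with $(1-\beta)L\ge C_1(1+2nNM^q)$.

Let $U=1-e^{-N\tilde F}$ and $u=N\tilde F(x)$. Then $\mathcal QU-U=e^{-u}\,\mathbb E_{\mathcal Q}[1-e^{-u\tilde\xi}]$.

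For $r\le M$, use the inequality $1-e^{-v}\le v-v^2/2+v^3/6$, valid for all real $v$. By (C.2) and (C.3), uniformly as $d\to\infty$,

$$d(\mathcal QU-U)\le ue^{-u}\Big[-c_1+\big(C_1\sqrt r-\tfrac12c_1u\big)+\big(C_1+\tfrac12C_1u-(1-\beta)L\big)\Delta+o(1)\Big].$$

Both expressions in round brackets are nonpositive, by the choices of $N$ and $L$. For $r>M$, use $1-e^{-v}\le v$ and (C.2). For large $d$ we conclude that

$$d(\mathcal QU-U)\le\begin{cases}-\frac12c_1ue^{-u},&r\le M,\\ C_1\sqrt r\,ue^{-u},&r>M.\end{cases}\tag{C.5}$$

*Step 4: a superharmonic function.* Let $f=1+\rho+e^Td^{-2}U$. We have $0\le U\le1$ and $U(x^+)\le Cr^q(B_1/A)^q$. Since $q<p$, (A.5), (A.6) and Lemma 9 give

$$d(\mathcal LU-\mathcal QU)\le dV+Cd\,r^q\,\mathbb E[A^{p-q}B_1^q;\mathcal E^c]\le Cd^{-2}(r+r^q).$$

Together with (C.1), this yields

$$d^3(\mathcal Lf-f)\le H+Cd^{-2}(r+r^q),\qquad H:=C_0r-2c_0r^{3/2}+e^Td\,(\mathcal QU-U).$$

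We bound $H$ using (C.5).

- If $r\le M_0$, then $Nr^q\le u\le T$. By (C.4), $H\le-r^q$.
- If $M_0<r\le M$, then $H\le-c_0r^{3/2}$.
- If $r>M$, then $u\ge2T$, so $e^Tue^{-u}\le2Te^{-T}$. Hence $H\le-\frac12c_0r^{3/2}$.

In each case $H\le-c(r+r^q)$. Thus $\mathcal Lf\le f$ on non-flat maps when $d$ is large. On flat maps, $\mathcal Lf=f=1$. Therefore

$$Z_k\le\mathcal L^kf\le f\le1+\rho+Cd^{-2}\qquad\text{for all }k.\tag{C.6}$$

In particular, $\gamma(s)=0$.

*Step 5: the factor $1+C/d$.* By (A.2) and Lemma 9,

$$1+c\bar\rho_k/d\le Z_{k+1}/Z_k\le1+C\bar\rho_k/d+Cd^{-5}.\tag{C.7}$$

Lemma 10 implies $\mathcal L\rho\le\rho-c\rho^{3/2}+Cd^{-3}$, where we may take $c\le2/3$. Jensen's inequality and $Z_{k+1}\ge Z_k$ give

$$\bar\rho_{k+1}\le\bar\rho_k-c\bar\rho_k^{3/2}+Cd^{-3}.$$

The right side is increasing in $\bar\rho_k\in[0,1]$. Choose $k_0$ with $ck_0^3\ge2k_0^2+8C$. If $d\ge k_0$, induction shows that $\bar\rho_k\le k_0^2/(k+k_0)^2$ for $k\le d$. Hence $Z_d\le1+C/d$ by (C.7). Finally, (C.6) gives

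$$Z_k\le Z_{d+k}=\mathcal L^dZ_k\le Z_d\,(1+\bar\rho_d+Cd^{-2})\le1+C/d.$$

**Part (iii).** Apply Lemma 11 with $j=2$ and $\ell=\rho_2$. Each $\chi\in\mathcal X_2$ differs from $\bar\chi$, so $e_\chi\le\rho_2/2$ and $\Omega(\rho_2,\rho_2)\le\frac12$. Let $f=\log\rho_2-L\Delta_2/d$. If the constant $L$ is large enough, the decrease of $\Delta_2$ absorbs the error $O(\Delta_2/d)$. For large $d$,

$$\mathcal Qf-f\ge\tfrac bd\big(\tfrac12-s\big)-C\sqrt\rho-Cd^{-3/2}\ge c/d-C\sqrt\rho.$$

Let $(x_i)$ be the $\mathcal Q$-chain started at a generic unit input. It remains generic by the definition of $\mathcal E$. Summing the last inequality and using $f\le0$, we get

$$\liminf_k\frac1k\sum_{i<k}\mathbb E_{\mathcal Q}\sqrt{\rho(x_i)}\ge\frac cd.$$

By Cauchy–Schwarz, $\liminf_k\frac1k\sum_{i<k}\mathbb E_{\mathcal Q}\rho(x_i)\ge c/d^2$. Now (A.6), Jensen's inequality and Lemma 9 give

$$\log Z_k(x)\ge\log\mathbb E_{\mathcal Q}\prod_{i<k}\big(1+V'(x_i)\big)\ge\sum_{i<k}\Big(\frac cd\,\mathbb E_{\mathcal Q}\rho(x_i)-Cd^{-5}\Big).$$

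This proves the lower bound. The upper bound follows from part (i). ∎

## D Proofs of Corollaries 2 and 4

By the definition of $\lambda_d$,

$$\sigma_{\rm ch}^2(s)=\frac{2}{(1+a^2)md}\,\lambda_d^{-1/p},\qquad\Big(\frac{\bar\sigma_a(s,md)}{\sigma_{\rm ch}(s)}\Big)^s=\frac{\lambda_d}{\lambda_{md}}.$$

Corollary 2 follows from (A.1), (2.1) and Theorem 1(i).

Inequality (C.7) holds for every $s\in(0,2)$, and it gives

$$c\sum_{i<k}\bar\rho_i\le d\log Z_k\le C\sum_{i<k}\bar\rho_i+Ckd^{-4}.$$

Corollary 4 now follows from Theorem 1. ∎

## E Proof of Theorem 5

In this appendix, constants may also depend on $d$. Consider a sequence of unit inputs with $\rho\to0$ and $\rho_j>0$. Along a subsequence, the Gaussian pair $(z,\eta)$ from Lemma 11 converges in law, and its limit satisfies $\mathbb Ez^2=\mathbb E\|\eta\|^2=1$. By (B.2), $(A,B_j)$ then converges in law to

$$A^*=\frac1d\sum_i\varphi'(z_i)^2z_i^2,\qquad B^*=\frac1d\sum_i\varphi'(z_i)^2\|\eta_i\|^2.\tag{E.1}$$

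Here $(z_i,\eta_i)$ are independent copies of the limit, and $\varphi'(z_i)^2$ is independent of $(z_i^2,\|\eta_i\|^2)$.

**Part (i).** We first show that $\sup\mathbb E\sqrt{AB_1}<1$, where the supremum is over non-flat unit inputs. By Cauchy–Schwarz and Lemma 10, $\mathbb E\sqrt{AB_1}\le(1-c\sqrt\rho)^{1/2}$. If the supremum were one, uniform integrability would give a limit (E.1) with $j=1$ and $\mathbb E\sqrt{A^*B^*}=1$.

Both variables have mean one, so this forces $A^*=B^*$ almost surely. Taking variances gives $z^2=\|\eta\|^2$ almost surely. But (A.3) and $|K_{1\chi}|^2\le e_\chi$ imply $\|\mathbb Ez\eta\|\le\beta$. Hence

$$\operatorname{Cov}(z^2,\|\eta\|^2)=2\|\mathbb Ez\eta\|^2<2=\operatorname{Var}(z^2),$$

a contradiction.

Now $\mathcal L\sqrt\rho=\lambda_d^{-1}\mathbb E[A^{p-1/2}B_1^{1/2}]\sqrt\rho$. For $p\in[\frac34,1]$ we have $|A^{p-1/2}-A^{1/2}|\le C(1-p)(1+A)$ with an absolute constant, and $\lambda_d\to1$ as $p\to1$. Thus $\mathcal L\sqrt\rho\le\kappa\sqrt\rho$ for some $\kappa<1$ and all $p$ close to one. Lemma 9 gives $0\le V\le C\sqrt\rho$, so

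$$1\le Z_k=1+\sum_{i<k}\mathcal L^iV\le1+\frac{C}{1-\kappa}.$$

**Part (ii).** Take $j=2$. Since $a>0$, we have $A\ge c\|y_1\|^2$ and, by (A.4), $B_2\ge c\|\eta_1\|^2$. Each of these Gaussian quadratic forms dominates $1/n$ times the square of a standard Gaussian. Hence $\log A$ and $\log B_2$ are bounded in every $L^N$, uniformly over generic inputs.

Let $\mathcal P=\mathcal L/(1+V)$, a Markov kernel, and put

$$J_p=\mathcal P\log\rho_2-\log\rho_2=\frac{\mathbb E[A^p\log(B_2/A)]}{\mathbb EA^p}.$$

This function is bounded. Since $|A^p-1|\le p|\log A|(1+A)$, it converges uniformly to $J_0=\mathbb E\log(B_2/A)$ as $p\to0$.

Let $\mu_l$ be the eigenvalues of the covariance of $\eta$, so that $\sum\mu_l=1$. Write $\Omega=\Omega(\rho_2,\rho_2)\le\frac12$. By (A.3) and $|K_{\chi\psi}|^2\le e_\chi e_\psi$,

$$\sum_l\mu_l^2\le\Omega+\beta^2(1-\Omega)\le\frac{1+\beta^2}2<1.\tag{E.2}$$

In any limit (E.1), $B^*$ has the law of $\sum_l\mu_lA_l$, where $A_l=\frac1d\sum_i\varphi'(z_i)^2g_{il}^2$ and the $g_{il}$ are new independent standard Gaussians. The $A_l$ are almost surely distinct, and each has the law of $A^*$. By (E.2), at least two weights are positive. Strict concavity gives $\mathbb E\log B^*>\mathbb E\log A^*$.

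By compactness and uniform integrability, $J_0$ is therefore bounded below by a positive constant when $\rho$ is small. Hence $J_p\ge c-C\rho$ on all generic inputs, for all small $p$. Sum this along the $\mathcal P$-chain and use $\log\rho_2\le0$. This gives $\liminf_k\frac1k\sum_{i<k}\mathbb E_{\mathcal P}\rho(x_i)>0$. Finally, by Jensen's inequality and Lemma 9,

$$\log Z_k=\log\mathbb E_{\mathcal P}\prod_{i<k}\big(1+V(x_i)\big)\ge c\sum_{i<k}\mathbb E_{\mathcal P}\rho(x_i).\qquad∎$$

**Proof of Remark 6.** For $a=1$, the range of $\Pi_2$ is invariant under the layers. On this range $y=\eta$, so $A$ has the law of $\sum_l\mu_lA_l$, with weights satisfying (E.2). These weights range over a compact set. Strict concavity of $t^p$ gives $\mathbb EA^p\ge(1+c)\lambda_d$ there, and hence $Z_k\ge(1+c)^k$. ∎

## F Proof of Theorem 7

For the noiseless network with $\sigma=\sigma_{\rm ch}(s)$, let

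$$\Lambda(t)=\lim_k\frac1k\log\sup_{\|x\|=1}\mathbb E\|x^{(k)}\|^t=t\log\frac{\sigma_{\rm ch}(s)}{\sigma_*(t)}.$$

This function is convex by Hölder's inequality, and $\Lambda(s)=0$. It is negative at some $t_0\in(0,s)$. For large $d$, take $t_0=s/2$ and apply Corollary 2. In the other case, take $t_0\in(s_1,s)$ and use that $\sigma_{\rm ch}$ is strictly decreasing, by Jensen's inequality. Thus $\Lambda<0$ on $[t_0,s)$.

Fix $t\in[t_0,s)$, and choose $k$ with $\mathbb E\|x^{(k)}\|^t\le\frac14\|x\|^t$ for all $x$. Let $\tilde x^{(k)}$ be the noisy output with the same input and weights. The Lipschitz constants of the layers have all moments. So $\|\tilde x^{(k)}-x^{(k)}\|$ is bounded by a variable that has all moments and does not depend on $x$. Hence

$$\mathbb E\|\tilde x^{(k)}\|^t\le\tfrac12\|x\|^t+C',$$

with $C'$ independent of $x$. Because of the last Gaussian noise term, the laws of $\tilde x^{(k)}$ dominate a common nonzero measure as $x$ ranges over any given ball.

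Under these drift and minorization conditions, Harris' theorem (Hairer and Mattingly, 2011) gives a unique invariant law for the $k$-step chain. This law integrates $\|x\|^t$ and attracts every starting point in total variation. By uniqueness it is also invariant for one step, and it does not depend on $t$. All its moments below order $s$ are therefore finite.

On $\mathbb R^{nd}$, the function $|v|^s$ has Laplacian $s(s+nd-2)|v|^{s-2}>0$. Adding Gaussian noise thus strictly increases the expected value of $\|v\|^s$. Together with $V\ge0$, this gives $\mathbb E\|\tilde x^{(1)}\|^s>\|x\|^s$ for every $x$. Integrating against the invariant law shows that its $s$-th moment cannot be finite. ∎
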